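# Tight Computational Limits of Kernelized Hopfield Models: Learning a Memory Code Is Approximation Resistant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the feature map of a Kernelized Hopfield Model (KHM) can be learned in polynomial time. Hu, Wu and Liu (2024) reduce optimal storage in KHMs to the HardMax problem: find a normalized linear map into $D$ dimensions that separates $M$ given memories as far as possible. We prove three results, with hardness under randomized reductions. (i) Even when some feature map attains the Chabauty–Shannon–Wyner bound for spherical codes, up to a factor 2 in size, it is NP-hard to beat the capacity exponent of a random map. That exponent is half as large. (ii) The smallest sufficient feature dimension is NP-hard to approximate within any constant factor below 2. (iii) The optimal approximation ratio for the minimal separation is $M^{(2\pm o(1))/(D-1)}$ for $D=o(\ln M)$, and $1+\Theta(\sqrt{\ln M/D})$ for $\ln M\le D\le M^{o(1)}$. A convex program followed by a Gaussian projection attains both ratios.

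## 1 Introduction

We study how much of the optimal capacity of Kernelized Hopfield Models (KHMs) [Wu et al., 2024] an efficient algorithm can reach. KHMs extend the modern Hopfield model [Ramsauer et al., 2020] by comparing patterns in a learned feature space. Their advantage therefore depends on finding a good feature map for the memories at hand.

Let $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$ hold the memories, and let $\Phi$ take values in $\mathbb S^{D-1}$. The update rule and the minimal separation are

$$
\mathcal T_\Phi(x)=\Xi\,\mathrm{Softmax}\big(\beta\,\Phi(\Xi)^{\mathsf T}\Phi(x)\big),\qquad 
\Delta^\Phi_{\min}=1-\max_{\mu\ne\nu}\langle\Phi(\xi_\mu),\Phi(\xi_\nu)\rangle .
$$

Hu et al. [2024] call $\Phi(\Xi)$ a *memory code* if $\Delta_{\min}^\Phi$ reaches a threshold determined by $\beta$ and $M$. They identify the largest memory codes with optimal spherical codes and obtain a capacity exponential in $D$. Storing a given $\Xi$ then requires two steps:

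- **(P1)** choose a large enough feature dimension $D$;
- **(P2)** maximize $\Delta_{\min}^\Phi$ over linear feature maps. This is their *HardMax problem*.

For (P2) they propose U-Hop+, which runs projected gradient descent on a smooth surrogate loss. Their Theorem 3.1 says that global minimizers of this loss solve HardMax in the zero-temperature limit. They describe the loss as convex and conclude that U-Hop+ reaches optimal capacity at a sub-linear rate.

We show that no algorithm has such a guarantee in polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and we find the guarantee that is possible.

**Contributions.**

- **Approximation Resistance.** It is hard to distinguish memory sets that admit a Shannon-quality code from sets on which no feature map is substantially better than a random one (Theorem 2.1). This holds for every $2\le D\le M^{o(1)}$, including the exponential regime $M=c^D$.
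- **Hardness of Choosing the Dimension.** Nearly doubling $D$ does not remove the obstruction. Hence (P1) is hard within a factor $2-\varepsilon$ (Corollary 2.2).
- **Matching Algorithm.** We give a polynomial-time algorithm for (P2) on arbitrary memory sets (Theorem 3.1). The resulting ratios for $\Delta_{\min}^\Phi$ are as follows.

| Feature dimension | Hard within | Achieved |
|---|---|---|
| $D=o(\ln M)$, including fixed $D\ge2$ | $M^{(2-\varepsilon)/(D-1)}$ | $M^{(2+o(1))/(D-1)}$ |
| $\ln M\le D\le M^{o(1)}$ | $1+c\sqrt{\ln M/D}$ | $1+C\sqrt{\ln M/D}$ |

**Organization.** Section 2 presents the lower bounds, and Section 3 the algorithm. Section 4 discusses their scope. Appendix A covers related works, and Appendix B contains the proofs.

**Notations.** We write $\angle(u,v)\in[0,\pi]$ for the angle between two vectors. The normalized measure of a cap of angular radius $\theta$ in $\mathbb S^{D-1}$ is $\sigma_D(\theta)$, with $\sigma_D=1$ beyond $\pi$. The radius of a cap of measure $p$ is $\vartheta_D(p)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. In estimates, $c$ and $C$ are positive absolute constants. "Hard" means impossible in randomized polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

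## 2 Main Theory

We first fix the model and two benchmarks. We then show that these benchmarks are computationally indistinguishable.

**Assumption 1.** The memories are distinct unit vectors $\xi_\mu=x_\mu/\|x_\mu\|$, given by integer vectors $x_\mu$, and $M\ge3$.

**Definition 2.1 (Feature Class).** The class $\mathcal H_D$ consists of the maps $\Phi(\xi)=W\xi/\|W\xi\|$ with $W\in\mathbb R^{D\times d}$ and $W\xi_\mu\ne0$ for all $\mu$. Let $\theta(\Phi)$ be the smallest angle between the features of two memories, so that $\Delta^\Phi_{\min}=1-\cos\theta(\Phi)$. Put

$$\theta_D^\star=\sup_{\Phi\in\mathcal H_D}\theta(\Phi),\qquad \Delta_D^\star=1-\cos\theta_D^\star .$$

**Remark 1.** Hu et al. [2024, Definition 2.6] ask for a full-rank linear map with values on the unit sphere. A linear map that sends the whole sphere into a unit sphere preserves all angles, so we read their definition with normalized outputs. The rank condition does not change the supremum.

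### 2.1 Two Benchmarks: Shannon Codes and Random Maps

Greedy packing gives $M$ points with minimal angle at least $\vartheta_D(1/M)$. This is the bound of Chabauty [1953], Shannon [1959] and Wyner [1965], which Hu et al. [2024] use as their lower bound on optimal capacity. An untrained map gives the following.

**Lemma 2.1 (Random Feature Map).** Suppose $|\langle\xi_\mu,\xi_\nu\rangle|\le1/(4D)$ for all $\mu\neq\nu$, and let $2\le D'\le2D$. A standard Gaussian $W\in\mathbb R^{D'\times d}$ gives $\theta(\Phi)\ge\vartheta_{D'}(1/(2M^2))$ with probability at least $1/2$.

*Proof.* See Appendix B.1. ∎

At a fixed angle $\theta<\pi/2$, the first benchmark holds $(1/\sin\theta)^{D+o(D)}$ memories. The second holds $(1/\sin\theta)^{D/2+o(D)}$. Learning would have to double the capacity exponent to close this gap.

### 2.2 Learning Cannot Beat a Random Map

We reduce from Positive 1-in-3-SAT, which is NP-complete [Schaefer, 1978]. A formula $\psi$ lists clauses of three distinct variables. It is satisfiable if some assignment makes exactly one variable true in each clause. Let $|\psi|$ be the number of variables plus the number of clauses.

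**Theorem 2.1 (Approximation Resistance).** Fix a rational $\varepsilon\in(0,1/2)$. A randomized algorithm takes $\psi$, $M$ and $D$ with $|\psi|\le M^{\varepsilon/8}$ and $2\le D\le M^{\varepsilon/30}$, and runs in time $\mathrm{poly}(M)$. With probability $1-o(1)$ as $M\to\infty$, uniformly in $\psi$ and $D$, it outputs $M$ memories such that:

1. $|\langle\xi_\mu,\xi_\nu\rangle|\le1/(4D)$ for all $\mu\ne\nu$.
2. If $\psi$ is satisfiable, then $\theta_D^\star\ge\vartheta_D\big(1/(2M)\big)$.
3. If $\psi$ is unsatisfiable, then $\theta^\star_{D'}\le\vartheta_{D'}\big(M^{-2+\varepsilon}\big)$ for every $D\le D'\le(2-\varepsilon)D$.

*Proof Sketch.* Each clause and each variable contributes a cloud of memories built from three Gaussian blocks. We delete the few memories that come close to another memory in some block. A feature map that reads one block from each cloud then has no close pairs. Linear dependencies among the clouds ensure that, for unsatisfiable $\psi$, every feature map mixes the blocks of some cloud. The birthday collisions of such a map survive the deletion. See Appendix B.2 for the full proof. ∎

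By item 1 and Lemma 2.1, the exponent 2 in item 3 cannot be increased.

**Corollary 2.1 (Hardness of (P2)).** Let $D=D(M)$ be efficiently computable with $2\le D\le M^{o(1)}$, and fix $\varepsilon\in(0,1/2)$. Under the promise $\theta_D^\star\ge\vartheta_D(1/(2M))$, it is hard to find $\Phi\in\mathcal H_D$ with $\theta(\Phi)>\vartheta_D(M^{-2+\varepsilon})$. It is also hard to approximate $\Delta_D^\star$ within $M^{(2-\varepsilon)/(D-1)}$ and, if $D\ge\ln M$, within $1+c\sqrt{\ln M/D}$.

**Corollary 2.2 (Hardness of (P1)).** Fix $\Delta\in(0,1)$ and $\varepsilon\in(0,1/2)$. It is hard to approximate $D^\star=\min\{D:\Delta^\star_D\ge\Delta\}$ within a factor $2-\varepsilon$.

The memory-code condition is only a sufficient condition for retrieval. The next corollary shows that the hardness also affects retrieval itself.

**Corollary 2.3 (Memory Confusion).** Fix $D\ge2$ and let $\beta=M^{3/(D-1)}$. It is hard to distinguish the following cases:

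- some $\Phi\in\mathcal H_D$ has $\max_\mu\|\mathcal T_\Phi(\xi_\mu)-\xi_\mu\|\le1/M$;
- every $\Phi\in\mathcal H_D$ has $\max_\mu\|\mathcal T_\Phi(\xi_\mu)-\xi_\mu\|\ge2/5$.

*Proof.* See Appendix B.3 for all three corollaries. ∎

## 3 Polynomial-Time Algorithm for the Optimal Ratio

We now match Corollary 2.1 on arbitrary memory sets. We learn a kernel of unrestricted rank and then project it to dimension $D$.

### 3.1 Learning a Well-Spread Kernel

Let $A\succeq0$ satisfy $x_\mu^{\mathsf T}Ax_\mu>0$ for all $\mu$. Define

$$s_{\mu\nu}(A)=\sin^2\min\{\angle(A^{1/2}x_\mu,A^{1/2}x_\nu),\,\pi/2\}.$$

The squared distance from $A^{1/2}x_\mu$ to the ray through $A^{1/2}x_\nu$ is

$$
s_{\mu\nu}(A)\;x_\mu^{\mathsf T}Ax_\mu=\min_{\lambda\ge0}\,(x_\mu-\lambda x_\nu)^{\mathsf T}A\,(x_\mu-\lambda x_\nu). \tag{3.1}
$$

The right side is concave in $A$, and the factor $x_\mu^{\mathsf T}Ax_\mu$ is linear and independent of $\nu$. So a lower bound on a sum of the $s_{\mu\nu}$ with fixed $\mu$ is a convex constraint, despite the normalization.

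**Definition 3.1 (Spreading Objective).** For integers $1\le h_1,\dots,h_{M-1}\le M^2$, let

$$F_h(A)=\min_{\mu}\ \min_{\emptyset\ne S\subseteq[M]\setminus\{\mu\}}\ \frac1{|S|\,h_{|S|}}\sum_{\nu\in S}s_{\mu\nu}(A).$$

**Lemma 3.1.** In time polynomial in the input length and $\ln(1/\eta)$, one can find a rational $A\succ0$ with $F_h(A)\ge(1-\eta)\sup F_h$.

*Proof.* See Appendix B.4. ∎

### 3.2 Rounding to Dimension $D$

> **Algorithm 1** (Spread and Project)
>
> **Input:** memories $\Xi$ and dimension $D$. Here $C_0$ is a large absolute constant.
>
> 1. If $D<C_0\ln M$, set $h_j=\lceil j^{2/(D-1)}\rceil$. Otherwise set $h_j=1$.
> 2. Compute $A$ by Lemma 3.1 with $\eta=M^{-2}$.
> 3. Return $W=GA^{1/2}$ for a standard Gaussian $G\in\mathbb R^{D\times d}$.

**Theorem 3.1 (Matching Upper Bound).** Let $2\le D\le M$. Algorithm 1 runs in polynomial time, and with probability at least $1/2$ its output satisfies

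$$
\frac{\Delta_D^\star}{\Delta^\Phi_{\min}}\le
\begin{cases}C\,(M\ln M)^{2/(D-1)},& D<\ln M,\\[2pt] 1+C\sqrt{\ln M/D},& D\ge\ln M.\end{cases}
$$

*Proof Sketch.* Treating all $M^2$ pairs alike would give the ratio $M^{4/(D-1)}$. In a $D$-dimensional code, however, the $j$-th nearest neighbor of a point lies at least of order $j^{1/(D-1)}$ minimal distances away. The weights $h_j$ impose this growth on $A$, which reduces the union bound from $M^2$ to $M\ln M$. See Appendix B.5 for the full proof. ∎

**Remark 2.** If $D\ge d$, no projection is needed. With $h_j=1$, the map $W=A^{1/2}$ achieves separation $(1-1/M)^2\Delta^\star_D$, by (B.4). The hardness thus comes from dimension reduction.

## 4 Discussion and Conclusion

Hu et al. [2024] describe the best codes that a feature space can hold. Our results describe how closely an efficient learner can approach the best code available for a given memory set. For nearly orthogonal memories, a random map already has the optimal worst-case capacity exponent. For general memories, Algorithm 1 has the optimal exponent in its ratio when $D=o(\ln M)$, and the optimal order of error when $\ln M\le D\le M^{o(1)}$.

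**What Does This Mean for U-Hop+?** Theorem 3.1 of Hu et al. [2024] concerns exact global minimizers, and we do not contradict it. Our lower bounds apply to every implementation of U-Hop+ that runs in polynomial time, whatever its temperature, step size or initialization.

**Limitations.** The results are worst-case, concern normalized linear maps, and require every memory to be separated. They leave room for gains on natural data. The constants $c$ and $C$ do not match, and we give no matching algorithm for (P1) on general memory sets. Algorithm 1 uses the ellipsoid method, and we report no experiments.

# Appendix

## A Related Works

**Kernelized Hopfield Models.** Wu et al. [2024] introduce separation learning for Hopfield models, and Hu et al. [2024] formulate (P1) and (P2). Jiang et al. [2023] study a related hardmax problem with unconstrained features. Zhao and Tang [2026] compare U-Hop empirically with a phase-kernel model. We know of no earlier hardness result or proven approximation ratio for (P1) or (P2).

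**Hardness of Low-Dimensional Embedding.** The closest results concern different objectives. Karnin et al. [2011] rule out a polynomial-time approximation scheme for the furthest hyperplane problem. Matoušek and Sidiropoulos [2008] show that the minimum distortion of an $M$-point metric in $\mathbb R^D$ is hard within $M^{1/(22D-10)-\varepsilon}$, while random projection gives about $M^{2/D}$. Larsen and Nelson [2014] and Jain [2026] give worst-case dimension bounds for linear maps that preserve distances. Our objective is one-sided, and our exponents match.

**Origins of the Techniques.** Approximation resistance goes back to Håstad [2001], and decoding from influential coordinates follows Khot et al. [2007]. Enforcing consistency through a linear subspace appears in Guruswami et al. [2016] and Briët et al. [2017]. Deleting close codewords is classical expurgation, and the gap between $M$ and $M^2$ is familiar from perfect hashing [Fredman and Komlós, 1984]. Spreading constraints are due to Even et al. [2000], and Blum et al. [2000] combine them with semidefinite programming and random projection. Magen [2007] shows that random projections preserve angles.

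## B Proofs of Main Text

### B.1 Proof of Lemma 2.1

We begin with cap estimates used throughout.

**Lemma B.1.** Let $D\ge2$.

- (a) For $\theta\le\pi/2$, we have $\frac{1}{\pi D}\sin^{D-1}\theta\le\sigma_D(\theta)\le\frac12\sin^{D-1}\theta$.
- (b) The function $\sigma_D$ is $D$-Lipschitz, and $\sigma_D(\lambda\theta)\le\lambda^{D-1}\sigma_D(\theta)$ for $\lambda\ge1$.
- (c) For $0<\theta'\le\theta\le\pi/2$, we have $\frac{\sigma_D(\theta)}{\sigma_D(\theta')}\le\sqrt2\,\big(\frac{1-\cos\theta}{1-\cos\theta'}\big)^{(D-1)/2}$.

*Proof.* Write $\sigma_D(\theta)=J(\theta)/J(\pi)$ with $J(\theta)=\int_0^\theta\sin^{D-2}t\,dt$. For $\theta\le\pi/2$ and $\Delta=1-\cos\theta$, substitution gives

$$
J(\theta)=\sin^{D-1}\theta\int_0^1\frac{u^{D-2}\,du}{\sqrt{1-u^2\sin^2\theta}}=\Delta^{\frac{D-1}2}\int_0^1\big(u(2-\Delta u)\big)^{\frac{D-3}2}du .
$$

The first integral lies between $1/(D-1)$ and $J(\pi/2)$. Also $2/(D-1)\le J(\pi)\le\pi$. This gives (a) and the Lipschitz bound. The rest of (b) follows from $\sin\lambda t\le\lambda\sin t$ for $\lambda t\le\pi$. The second integral is nonincreasing in $\Delta$ for $D\ge3$, and varies by a factor at most $\sqrt2$ for $D=2$. This gives (c). ∎

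*Proof of Lemma 2.1.* Fix a pair and let $r=|\langle\xi_\mu,\xi_\nu\rangle|$. The covariance of $(W\xi_\mu,W\xi_\nu)$ has eigenvalues $1\pm r$, each with multiplicity $D'$. Its density is therefore at most $\big(\frac{1+r}{1-r}\big)^{D'/2}\le2$ times that of $N(0,(1+r)I)$. So the pair has angle at most $\theta$ with probability at most $2\sigma_{D'}(\theta)$. A union bound over $\binom M2$ pairs finishes the proof. ∎

### B.2 Proof of Theorem 2.1

Throughout, $M$ is large in terms of $\varepsilon$, and $D\le D'\le(2-\varepsilon)D$. We use exact Gaussians and treat rounding at the end. Set

$$
k=\lceil D^2\ln^2M\rceil,\qquad T=\lceil M^{\varepsilon/8}\rceil,\qquad N=\lfloor M^{1-\varepsilon/2}\rfloor,\qquad p=\tfrac12M^{-2+\varepsilon},
$$

$$
\theta_1=\vartheta_D\Big(\frac2{3M}\Big),\qquad \theta_2=\vartheta_{D'}(p),\qquad \kappa=\frac{D+D'}{3D}\le1-\frac\varepsilon3 .
$$

Both angles are below $\pi/2$.

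**Gadgets.** Let $\psi$ have $n$ variables. Define

$$U=\{(z_0,\dots,z_n)\in\mathbb R^{n+1}: z_i+z_j+z_l=z_0\text{ for every clause }\{i,j,l\}\}.$$

Let $a_0,\dots,a_n$ be the orthogonal projections of the standard basis vectors onto $U$. They are rational and computable in polynomial time. They satisfy $a_i+a_j+a_l=a_0$ for each clause, and $\langle z,a_i\rangle=z_i$ for $z\in U$.

A *gadget* is a triple $(b_1,b_2,b_3)$. Clause $\{i,j,l\}$ has the gadget $(a_i,a_j,a_l)$. Variable $i$ has the gadget $(a_i,\,a_0-a_i,\,0)$.

**Memories.** We build the memory set in three steps.

1. *Sample.* For each gadget, draw $T$ batches of $N$ independent standard Gaussian *candidates* $X=(X_1,X_2,X_3,X_0)$. Here $X_1,X_2,X_3\in\mathbb R^D$ are the *blocks*, and $X_0\in\mathbb R^k$ is the *tail*. The total number of candidates is $L=|\psi|TN\le2M^{1-\varepsilon/4}$.

2. *Delete.* Two candidates *conflict* if some block of one is within angle $\theta_1$ of some block of the other. Delete every candidate that conflicts with another candidate, from any gadget. A survivor of the gadget $(b_1,b_2,b_3)$ gives the memory
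$$x=\Big(M^{-2}\textstyle\sum_{\alpha=1}^3b_\alpha\otimes X_\alpha,\ X_0\Big)\in\mathbb R^{(n+1)D+k}.$$

3. *Fill.* Scan $8M$ fresh standard Gaussian pairs $(Y,X_0)\in\mathbb R^D\times\mathbb R^k$. Accept a pair if $Y$ is at angle more than $\theta_1$ from all blocks and all previously accepted $Y$. An accepted pair gives the memory $(M^{-2}a_0\otimes Y,\,X_0)$. Stop when there are $M$ memories.

**Influences.** Write a feature matrix with $D'$ rows as $W=(W',Z)$, where $Z$ acts on the tail. Let $W[b]$ be the matrix of $y\mapsto M^{-2}W'(b\otimes y)$. On the memories of a gadget,

$$Wx=BX,\qquad B=(B_1,B_2,B_3,Z),\qquad B_\alpha=W[b_\alpha].$$

For any $B\in\mathbb R^{D'\times(3D+k)}$ of rank $D'$, put $Q=(BB^{\mathsf T})^{-1/2}B=(Q_1,Q_2,Q_3,Q_0)$. The rows of $Q$ are orthonormal. The *influence* of block $\alpha\in\{1,2,3\}$ is $\|Q_\alpha\|_F^2/D$. We call $B$ *balanced* if it has rank $D'$ and all three influences are at most $\kappa$.

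We use three helper lemmas.

**Lemma B.2 (Decoding).** If $\psi$ is unsatisfiable and $Z$ has rank $D'$, then some gadget has a balanced matrix.

*Proof.* Suppose not. In each gadget select a block of influence greater than $\kappa$. A variable gadget selects block 1 or block 2, and we set the variable to true or false accordingly.

The assignment fails on some clause. After renaming its variables $i,j,l$, one of the following holds:

- (I) the clause selects $i$, and variable $i$ is false;
- (II) the clause selects $j$, and variable $i$ is true.

For $0\ne u\in\mathbb R^{D'}$, call $\|B_\alpha^{\mathsf T}u\|^2/\|B^{\mathsf T}u\|^2$ the *share* of block $\alpha$. Let $f(u)$ and $f'(u)$ be the shares of the selected blocks in the clause gadget and in the gadget of variable $i$. We claim that

$$2f(u)+f'(u)\le2. \tag{B.1}$$

This is clear if $f\le1/2$, so assume $f>1/2$. Put $y_r=W[a_r]^{\mathsf T}u$, and scale $u$ so that $\|B^{\mathsf T}u\|=1$ in the clause gadget. The first two blocks of the variable gadget give $y_i$ and $y_j+y_l$.

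In case (I), $f=\|y_i\|^2$ and $\|y_j+y_l\|^2\le2(1-f)$. Hence

$$f'\le\frac{2(1-f)}{f+2(1-f)}\le2(1-f).$$

In case (II), $f=\|y_j\|^2$. Write $v=\|y_i\|$ and $w=\|y_l\|$, so that $v^2+w^2\le1-f$ and $w<\sqrt f$. By Cauchy–Schwarz,

$$v^2f=\big(v(\sqrt f-w)+wv\big)^2\le(v^2+w^2)\big((\sqrt f-w)^2+v^2\big).$$

Hence $f'\le\frac{v^2}{v^2+(\sqrt f-w)^2}\le\frac{1-f}{f}\le2(1-f)$. This proves (B.1).

After an invertible change of variable, a share is the Rayleigh quotient of $Q_\alpha Q_\alpha^{\mathsf T}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\lambda'_1\ge\lambda_2'\ge\cdots$ be the eigenvalues for the two selected blocks. They lie in $[0,1]$ and vanish after index $D$.

We have $f\ge\lambda_r$ on a subspace of dimension $r$, and $f'\ge\lambda'_{D'+1-r}$ on a subspace of dimension $D'+1-r$. These subspaces share a nonzero vector, so (B.1) gives $2\lambda_r+\lambda'_{D'+1-r}\le2$. Sum over $D'-D<r\le D$, and bound the first $D'-D$ eigenvalues of each list by 1. We obtain

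$$2\sum_r\lambda_r+\sum_r\lambda_r'\le2(2D-D')+3(D'-D)=3\kappa D .$$

Both sums exceed $\kappa D$, which is a contradiction. ∎

For a balanced $B$ with $\|B\|_F=1$, call a pair $X,X'$ a *witness* if:

- (W1) $\angle(QX,QX')\le\theta_2$;
- (W2) $\angle(BX,BX')\le\theta_2$;
- (W3) $\|BX\|,\|BX'\|\ge1/M$;
- (W4) $X$ and $X'$ do not conflict.

**Lemma B.3 (Collisions without Conflicts).** Two independent candidates form a witness with probability at least $p/5$. Given either candidate, the conditional probability is almost surely at most $p$.

*Proof.* Put $G=QX$ and $R=X-Q^{\mathsf T}G$, and define $G',R'$ likewise. These four vectors are independent, and $G,G'$ are standard Gaussian. So (W1) has probability $p$ given either candidate. This proves the second claim.

Condition on (W1) from now on. Each of $X$ and $X'$ is still standard Gaussian, and $R$, $R'$, $(G,G')$ are still independent. Write

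$$G=\|G\|\,u,\qquad G'=\|G'\|\,(\cos\phi\;u+\sin\phi\;v).$$

Here $(u,v)$ is a uniform orthonormal pair, independent of the norms and of $\phi$. The variable $\sigma_{D'}(\phi)$ is uniform on $[0,p]$.

*(W2) has probability at least $1/4$.* Let $S=(BB^{\mathsf T})^{1/2}$, so that $B=SQ$. The law of $(u,v)$ is invariant under swapping and under $v\mapsto-v$. So with probability at least $1/4$, we have $\|Sv\|\le\|Su\|$ and $\langle Su,Sv\rangle\ge0$. Then $\cos\phi\,Su+\sin\phi\,Sv$ has component at least $\cos\phi\,\|Su\|$ along $Su$, and at most $\sin\phi\,\|Su\|$ orthogonal to it. Hence $\angle(BX,BX')\le\phi\le\theta_2$.

*(W3) has probability $1-o(1)$.* Since $\|B\|\ge1/\sqrt{D'}$, we have $\Pr[\|BX\|<1/M]\le\sqrt{D'}/M$, and likewise for $X'$.

*(W4) has probability $1-o(1)$.* Fix block indices $\alpha,\alpha'$. We show that $\Pr[\angle(X_\alpha,X'_{\alpha'})\le\theta_1]\to0$ along every sequence of admissible $(M,D,D',B)$ with $M\to\infty$. This gives the required uniformity. By passing to subsequences, it suffices to treat constant $D$ and $D\to\infty$. We write $O_P$ for boundedness in probability.

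*Case 1: $D$ is constant.* Here $\theta_1\to0$. The covariance $I-Q_{\alpha'}^{\mathsf T}Q_{\alpha'}$ of $R'_{\alpha'}$ has trace at least $(1-\kappa)D$. So it has a unit eigenvector $w$ with eigenvalue at least $\varepsilon/3$.

Let $\Pi$ project orthogonally to $X_\alpha$. Condition on $X$, on $G'$, and on the part of $R'_{\alpha'}$ orthogonal to $w$. The remaining Gaussian $\langle R'_{\alpha'},w\rangle$ gives

$$\Pr\big[\|\Pi X'_{\alpha'}\|\le s\ \big|\ \cdots\big]\le\frac{Cs}{\sqrt\varepsilon\,\|\Pi w\|}.$$

The law of $\|\Pi w\|=\sin\angle(w,X_\alpha)$ depends only on $D$ and has no atom at 0. Also $\|X'_{\alpha'}\|=O_P(1)$. Thus $\sin\angle(X_\alpha,X'_{\alpha'})=\|\Pi X'_{\alpha'}\|/\|X'_{\alpha'}\|$ is bounded away from 0 in probability, and the claim follows.

*Case 2: $D\to\infty$.* Put $H=Q_\alpha Q_{\alpha'}^{\mathsf T}$. Then $\|H\|\le1$, and $|\mathrm{tr}\,H|\le\kappa D$ by Cauchy–Schwarz. Expand

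$$\langle X_\alpha,X'_{\alpha'}\rangle=G^{\mathsf T}HG'+\langle Q_\alpha^{\mathsf T}G,R'_{\alpha'}\rangle+\langle R_\alpha,X'_{\alpha'}\rangle .$$

By independence, each of the last two terms has second moment at most $D$. The first term equals

$$\frac{\|G'\|}{\|G\|}\cos\phi\;G^{\mathsf T}HG+\|G\|\|G'\|\sin\phi\;u^{\mathsf T}Hv .$$

Here $G^{\mathsf T}HG$ has mean $\mathrm{tr}\,H$ and variance at most $2D'$, while $\mathbb E(u^{\mathsf T}Hv)^2\le1/(D'-1)$. The squared norms of $G,G',X_\alpha,X'_{\alpha'}$ equal their dimensions up to $O_P(\sqrt D)$. Therefore

$$\cos\angle(X_\alpha,X'_{\alpha'})\le\kappa\cos\phi+O_P(D^{-1/2}). \tag{B.2}$$

We compare this with $\cos\theta_1$. Put

$$y=\frac{2(1-\varepsilon/20)\ln M}{D-1},\qquad r=\frac{2D}{(1-\varepsilon/20)D'}\ge1 .$$

Lemma B.1(a) and $D\le M^{\varepsilon/30}$ give $\sin^{D-1}\theta_1\le M^{-1+\varepsilon/20}$, that is, $\cos^2\theta_1\ge1-e^{-y}$. With probability $1-2M^{-\varepsilon}$ we have $\sigma_{D'}(\phi)\ge M^{-2}$, and so $\sin^{D'-1}\phi\ge M^{-2}$. Since $\frac{D-1}{D'-1}\le\frac D{D'}$, this yields

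$$\cos^2\phi\le1-e^{-ry}\le r(1-e^{-y})\le r\cos^2\theta_1 .$$

The function $t\mapsto2(1+t)^2/(9t)$ is convex, with values $8/9$ at $t=1$ and $1$ at $t=2$. Taking $t=D'/D\le2-\varepsilon$ gives

$$\kappa^2r\le\frac{1-\varepsilon/9}{1-\varepsilon/20}<1 .$$

So $\kappa\cos\phi\le(1-c_\varepsilon)\cos\theta_1$ for some $c_\varepsilon>0$. Finally, $D\cos^2\theta_1\ge\frac12\min\{D,\ln M\}\to\infty$. The error in (B.2) is therefore negligible against $\cos\theta_1$, and the claim follows.

A union bound over the nine pairs $(\alpha,\alpha')$ gives (W4). The probability of a witness is at least $p\,(1/4-o(1))$. ∎

**Lemma B.4 (Uniform Survival).** With probability $1-o(1)$, the following holds for every gadget, every $D'$ and every balanced $B$ with $\|B\|_F=1$. The gadget has two survivors $X,X'$ with

$$\angle(BX,BX')\le\theta_2+M^{-4},\qquad \|BX\|,\|BX'\|\ge\frac1{2M}.$$

*Proof.* We first record two events that do not depend on $B$. Let $K=\lceil8/\varepsilon\rceil$. A fresh candidate conflicts with a given one with probability at most $9\sigma_D(\theta_1)=6/M$. So every candidate has fewer than $K$ conflicts, except with probability $L(6L/M)^K=o(1)$. Also, all candidates have norm at most $\sqrt M$ with probability $1-o(1)$.

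Now fix a gadget, $D'$ and $B$. Let $V$ count the witnesses within one batch. Since $\binom N2p\uparrow$-bounded by $1/4$ and tends to $1/4$, Lemma B.3 gives $1/25\le\mathbb EV\le1/4$ and

$$\mathbb EV^2\le\mathbb EV+(\mathbb EV)^2+N^3p^2\le2\,\mathbb EV .$$

Hence $\Pr[V>0]\ge(\mathbb EV)^2/\mathbb EV^2\ge1/50$. By the Chernoff bound, at least $T/100$ batches contain a witness, except with probability $e^{-T/400}$.

Call three distinct candidates $(X,X',X'')$ a *bad triple* if $X,X'$ form a witness within a batch of this gadget and $X''$ conflicts with $X$. The expected number of bad triples is at most

$$TN^2L\cdot p\cdot\frac6M=O(M^{-\varepsilon/8})\le e^{-1}.$$

Events on disjoint triples are independent. So $s$ disjoint bad triples exist with probability at most $e^{-s}$.

Choose one witness from each batch that has one, and suppose each chosen witness loses a member to deletion. By (W4), each then extends to a bad triple. On the bounded-conflict event, a candidate lies in at most $K+1$ of these triples. Greedy selection gives at least $T/(300(K+1))$ disjoint ones. Thus, on the two initial events, some witness for $B$ survives except with probability $e^{-\Omega_\varepsilon(T)}$.

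Take a maximal $M^{-6}$-separated set, in Frobenius norm, of balanced matrices of norm 1. Its size is at most

$$(3M^6)^{D'(3D+k)}=\exp\big(O(D^3\ln^3M)\big)=e^{o(T)}.$$

A union bound covers this net, all gadgets and all $D'$. Replacing a net point by a matrix within distance $M^{-6}$ moves each image by at most $M^{-11/2}$. By (W3), the images of a witness keep norm at least $1/(2M)$, and their angle changes by $O(M^{-9/2})$. ∎

*Proof of Theorem 2.1.* Each trial in the filling step succeeds with conditional probability at least $1-(3L+M)\frac2{3M}\ge1/4$. So the construction reaches $M$ memories with probability $1-o(1)$. With the same probability, every Gaussian vector drawn has norm in $[M^{-2},\sqrt M]$, and every tail has norm at least 1.

*Item 1.* By Lemma B.1(a), two tails have absolute cosine above $1/(8D)$ with probability at most $e^{-(k-1)/(128D^2)}=o(M^{-2})$. The first component of a memory has norm $O(M^{-3/2})$, so it changes cosines by $O(M^{-3/2})$.

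*Item 2.* Let $z\in U$ be a satisfying 0/1 assignment with $z_0=1$. Define $W'(b\otimes y)=\langle z,b\rangle\,y$ and $Z=0$. In every gadget, $(\langle z,b_\alpha\rangle)_{\alpha=1}^3$ is a standard basis vector. So each survivor maps to a positive multiple of one of its blocks, and each filler maps to a positive multiple of its $Y$. All pairwise angles exceed $\theta_1$.

*Item 3.* The value $\theta(\Phi)$ is continuous in $W$, and $k\ge D'$. It therefore suffices to treat $Z$ of rank $D'$. Lemma B.2 gives a balanced gadget matrix, which we rescale to Frobenius norm 1. Lemma B.4 then gives $\theta(\Phi)\le\theta_2+M^{-4}$.

*Finite precision.* Sample each Gaussian coordinate to accuracy $2^{-M}$, and clear denominators at the end. The construction compares $O(M^2)$ angles with $\theta_1$, each between independent Gaussians. By Lemma B.1(b), with probability $1-o(1)$ none lies within $M^{-4}$ of $\theta_1$. So the rounded construction makes the same decisions.

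The lower bounds on norms above and in Lemma B.4 show that rounding changes each angle used in items 1–3 by at most $M^{-4}$, uniformly in $W$. By the Lipschitz bound, these errors change cap measures by $o(M^{-2})$. This is absorbed by the slack between $\frac2{3M}$ and $\frac1{2M}$, and between $p$ and $2p=M^{-2+\varepsilon}$. ∎

### B.3 Proofs of Corollaries 2.1–2.3

Given $\psi$, choose $M$ to be a sufficiently large polynomial in $|\psi|$ and apply Theorem 2.1. We may decrease $\varepsilon$ to make it rational.

*Proof of Corollary 2.1.* Apply the theorem with $\varepsilon/3$. A map with $\sigma_D(\theta(\Phi))>M^{-2+\varepsilon}$ cannot exist in the unsatisfiable case, and we can evaluate a proposed map to the needed precision. This proves the first claim.

By Lemma B.1(c), the values of $\Delta_D^\star$ in the two cases differ by a factor of at least

$$\Big(\frac{M^{1-\varepsilon/3}}{2\sqrt2}\Big)^{2/(D-1)}>M^{(2-\varepsilon)/(D-1)}.$$

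For $D\ge\ln M$, apply the theorem with $\varepsilon=1/4$ and put $y=\ln M/(D-1)\le2$. By Lemma B.1(a), the satisfiable case has $\Delta_D^\star\ge1-\sqrt{1-e^{-2y}}$. The unsatisfiable case has $\Delta_D^\star\le1-\sqrt{1-e^{-3y}}$. Both bounds lie in $(0,1)$, and they differ by at least $c\sqrt y$ for $y\in(0,2]$. ∎

*Proof of Corollary 2.2.* Let $\theta=\arccos(1-\Delta)$ and $D=1+\lceil\ln M/\ln(1/\sin\theta)\rceil$. Apply the theorem with $\varepsilon/2$. Lemma B.1(a) gives $\sigma_D(\theta)\le1/(2M)$, so $D^\star\le D$ in the satisfiable case.

For $D'=\lfloor(2-\varepsilon)D\rfloor$, the same lemma gives $\sigma_{D'}(\theta)=M^{-2+\varepsilon+o(1)}>M^{-2+\varepsilon/2}$. So $\Delta^\star_{D'}<\Delta$ in the unsatisfiable case. The optimum is nondecreasing in the dimension, and hence $D^\star>(2-\varepsilon)D$. ∎

*Proof of Corollary 2.3.* Apply the theorem with $\varepsilon=1/4$. For fixed $D$, Lemma B.1(a) gives $1-\cos\vartheta_D(t)=\Theta(t^{2/(D-1)})$ as $t\to0$.

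In the satisfiable case, some $\Phi$ has $\beta\Delta^\Phi_{\min}=\Omega(M^{1/(D-1)})$. Every retrieval error is then at most $2Me^{-\beta\Delta_{\min}^\Phi}\le1/M$.

In the unsatisfiable case, $\beta\Delta^\Phi_{\min}=o(1)$ uniformly in $\Phi$. A member $\xi_\mu$ of the closest pair gives itself softmax weight at most $1/2+o(1)$. By item 1 of the theorem,

$$\|\mathcal T_\Phi(\xi_\mu)-\xi_\mu\|\ge1-\langle\mathcal T_\Phi(\xi_\mu),\xi_\mu\rangle\ge\big(\tfrac12-o(1)\big)\cdot\tfrac78>\tfrac25 .\qquad∎$$

### B.4 Proof of Lemma 3.1

Write poly for polynomials in the input length and $\ln(1/\eta)$. Assumption 1 gives $F_h(I)\ge2^{-\mathrm{poly}}$. So it suffices to maximize $F_h$ to additive error $O(\delta)$ for a suitable $\delta=2^{-\mathrm{poly}}$. Changing every angle by at most $\delta$ changes $F_h$ by at most $\delta$.

*Step 1: bounding the condition number.* Fix an admissible $A$ and put $V=A^{1/2}$. Order the memories so that $w_\mu=\|Vx_\mu\|$ is nondecreasing. For a parameter $K>1$, define

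$$w'_1=1,\qquad \frac{w'_{\mu+1}}{w'_\mu}=\min\Big\{\frac{w_{\mu+1}}{w_\mu},K\Big\},\qquad \lambda_\mu=\frac{w_\mu'}{w_\mu}.$$

The $\lambda_\mu$ are nonincreasing. If $i<\mu$ and $\lambda_i\ne\lambda_\mu$, then $w_i'\le w'_\mu/K$.

Choose a basis $(x_i)_{i\in\mathcal I}$ of the span of the memories greedily in this order. Then $x_\mu=\sum_{i\in\mathcal I,\,i\le\mu}c_{\mu i}x_i$, with $|c_{\mu i}|\le2^{\mathrm{poly}}$ by Cramer's rule. Define $V'x_i=\lambda_iVx_i$ for $i\in\mathcal I$, and let $V'$ vanish on the orthogonal complement of the span. Then

$$\|V'x_\mu-\lambda_\mu Vx_\mu\|\le\sum_i|c_{\mu i}|(\lambda_i-\lambda_\mu)w_i\le\frac{w'_\mu}K\sum_i|c_{\mu i}| .$$

Recall that $\|\lambda_\mu Vx_\mu\|=w'_\mu\in[1,K^M]$. For a suitable $K=2^{\mathrm{poly}}$, each direction therefore moves by at most $\delta/4$. Moreover $\|V'x_\mu\|\ge1/2$ and $\|V'\|\le2^{\mathrm{poly}}$.

Add $2^{-\mathrm{poly}}I$ to $V'^{\mathsf T}V'$ and rescale. This gives $A'$ with $I\preceq A'\preceq\Gamma I$ and $F_h(A')\ge F_h(A)-\delta$, where $\Gamma=2^{\mathrm{poly}}$ does not depend on $A$.

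*Step 2: convex feasibility.* By (3.1), the set

$$\mathcal P_\gamma=\{A:\tfrac12I\preceq A\preceq2\Gamma I,\ F_h(A)\ge\gamma\}$$

is convex. It has a polynomial-time separation oracle. The semidefinite constraints are standard. For each $\mu$, sorting the rational numbers $s_{\mu\nu}(A)$ finds a violated set $S$ if one exists. The rational minimizers $\lambda$ in (3.1) then give a violated linear inequality.

If $\gamma\le\sup F_h-3\delta$, Step 1 shows that $\mathcal P_\gamma$ contains a ball of radius $2^{-\mathrm{poly}}$. The ellipsoid method finds a point in a convex set in polynomial time, given such an oracle and inner and outer radii $2^{\mp\mathrm{poly}}$ [Grötschel et al., 1988]. Bisection on $\gamma\in[0,1]$ completes the proof. ∎

### B.5 Proof of Theorem 3.1

Put $q=D-1$. We first bound the probability that a projection brings two directions close together.

**Lemma B.5.** Let $y,y'$ have angle $\phi>0$, and put $s=\sin^2\min\{\phi,\pi/2\}$. For a standard Gaussian $G$ with $D$ rows and $\tau\le\pi/4$,

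$$\Pr[\angle(Gy,Gy')\le\tau]\le(C\tau/\sqrt s)^{q}.$$

*Proof.* The case $\phi=\pi$ is trivial. Otherwise the images are positive multiples of $g$ and $\cos\phi\,g+\sin\phi\,g'$, for independent standard Gaussians $g,g'\in\mathbb R^D$. Let $\zeta$ be the component of $g'$ along $g$, and let $\chi$ be the norm of its orthogonal part. The variables $\|g\|,\zeta,\chi$ are independent.

Since $\cot\phi\le1/\sqrt s$, the event implies $\chi\le2\tau(\|g\|+|\zeta|)/\sqrt s$. Bounding the $q$-dimensional Gaussian density by its maximum gives $\Pr[\chi\le r]\le(r\sqrt{e/q})^q$. Finally, $\mathbb E(\|g\|+|\zeta|)^q\le(C\sqrt q)^q$. ∎

*Proof of Theorem 3.1.*

*Case 1: $D<C_0\ln M$.* Take any feature map in $\mathcal H_D$ with matrix $W$ and minimal angle $\theta>0$. Let $\phi_j\ge\theta$ be the angle from a fixed feature to its $j$-th nearest neighbor. Open caps of radius $\theta/2$ around the features are disjoint. By Lemma B.1(b),

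$$j\,\sigma_D(\theta/2)\le\sigma_D(\phi_j+\theta/2)\le(3\phi_j/\theta)^q\,\sigma_D(\theta/2).$$

So $\phi_j\ge\theta j^{1/q}/3$. We also have $\sin\min\{\phi,\pi/2\}\ge\phi/\pi$ and $\sum_{i\le j}i^{2/q}\ge j^{1+2/q}/3\ge jh_j/6$. Together these give $F_h(W^{\mathsf T}W)\ge\theta^2/(54\pi^2)$. The computed matrix therefore satisfies

$$\gamma:=F_h(A)\ge c\,(\theta_D^\star)^2. \tag{B.3}$$

For each $\mu$, the $j$-th smallest $s_{\mu\nu}(A)$ is at least the average of the $j$ smallest, and hence at least $\gamma j^{2/q}$. Lemma B.5 gives

$$\Pr[\theta(\Phi)\le\tau]\le M\sum_{j<M}\frac1j\Big(\frac{C\tau}{\sqrt\gamma}\Big)^q\le\frac14\qquad\text{for }\ \tau=c\sqrt\gamma\,(M\ln M)^{-1/q}.$$

Here $\tau\le\pi/4$ because $\gamma\le1$. Since $1-\cos\theta=\Theta(\theta^2)$ on $[0,\pi]$, (B.3) yields the ratio $C(M\ln M)^{2/q}$. For $\ln M\le D<C_0\ln M$, this ratio is bounded by a constant. It is then at most $1+C\sqrt{\ln M/D}$ after enlarging $C$.

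*Case 2: $D\ge C_0\ln M$.* Let $\bar\theta=\min\{\theta_D^\star,\pi/2\}$. Let $\theta_A$ be the minimal angle under $A^{1/2}$, also truncated at $\pi/2$. Lemma 3.1 gives $\sin^2\theta_A\ge(1-M^{-2})\sin^2\bar\theta$, and so $\cos\theta_A\le\cos\bar\theta+1/M$. Expanding $\|\sum_\mu\Phi(\xi_\mu)\|^2\ge0$ shows that $\Delta_D^\star\le M/(M-1)$. Hence

$$1-\cos\theta_A=\frac{\sin^2\theta_A}{1+\cos\theta_A}\ge\Big(1-\frac1M\Big)(1-\cos\bar\theta)\ge\Big(1-\frac1M\Big)^2\Delta_D^\star. \tag{B.4}$$

Both singular values of a $D\times2$ standard Gaussian matrix lie within $\sqrt2+u$ of $\sqrt D$, except with probability $2e^{-u^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Take $u=3\sqrt{\ln M}$, and for each pair choose a plane containing $A^{1/2}x_\mu$ and $A^{1/2}x_\nu$. With probability at least $3/4$, the restriction of $G$ to every such plane has condition number at most $\rho=1+C\sqrt{\ln M/D}$.

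The angular derivative of a planar linear map with condition number at most $\rho$ is at least $1/\rho$. So every angle shrinks by a factor at most $\rho$. By concavity of the sine, $1-\cos\theta=2\sin^2(\theta/2)$ shrinks by a factor at most $\rho^2$. Combining this with (B.4) and $1/M\le\sqrt{\ln M/D}$ proves the bound.

*Finite precision.* The condition number of $A$ is at most $2^{\mathrm{poly}}$, and the guaranteed angle is at least $2^{-\mathrm{poly}}$. Except with probability $1/8$, we also have $\|G\|\le2^{\mathrm{poly}}$ and $\|Wx_\mu\|\ge2^{-\mathrm{poly}}$ for all $\mu$. Polynomially many digits of $G$ and $A^{1/2}$ therefore preserve the separation to within a factor $1+1/M$, which the constant $C$ absorbs. ∎
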